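\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ath}{\tanh^{-1}}

\title{The Exact External Field Threshold for\\ Generalized Belief Propagation on Graphs with Motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On pairwise ferromagnetic Ising models, belief propagation started from all-ones messages maximizes the Bethe free energy. Chen and Vasal announced the same conclusion for higher order interactions. We determine how far it extends. With $k$-spin interactions and a uniform field $h>0$, it holds for all hypergraphs and temperatures if and only if $h\ge\frac12\log(k-1)$. For every smaller positive field we construct models of hyper-degree at most three and arbitrary girth on which the algorithm misses the optimum by a constant per spin, although its limiting messages are arbitrarily close to one. We also find the exact condition for unequal fields. At hyper-degree three the same threshold governs the complexity of the true partition function: there is a deterministic approximation scheme above it, and approximation is \#BIS-hard below it.
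\end{abstract}

\section{Introduction}

An Ising model describes dependent binary variables, or spins, through local interactions. An interaction may involve a whole group of spins, called a \emph{motif}. The distribution on $\{\pm1\}^n$ is then
\begin{equation}\label{eq:model}
\mathbb{P}(x)=\frac1Z\exp\Big(\sum_i h_ix_i+\sum_a J_a x_a\Big),\qquad x_a=\prod_{i\in a}x_i,
\end{equation}
where $a$ ranges over the motifs, the $h_i$ are external fields, and the couplings $J_a$ absorb the temperature.

Computing the partition function $Z$ is hard in general, so $\log Z$ is often replaced by the maximum of the Bethe free energy. Belief propagation (BP) searches for a stationary point of this non-concave function, and may find the wrong one. A strong enough field should prevent this. We ask how strong it must be if nothing is assumed about the size of the ferromagnetic couplings or about the degrees.

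\medskip
\noindent\textbf{Related work and our contribution}
\medskip

Yedidia, Freeman and Weiss \cite{yfw} identify BP fixed points with stationary points of the Bethe free energy. For pairwise ferromagnets, Dembo and Montanari \cite{dm} prove convergence in a positive field, and Koehler \cite{koehler} proves that all-ones BP reaches the global maximum in every nonnegative field. Yoon et al.\ \cite{yoon} develop BP on graphs with motifs. Chen and Vasal \cite{cv} announce global optimality for three-spin interactions. Their formal theorem is weaker. It assumes a fixed point with all messages at least some $x^*<1$, and compares the limit only with post-fixpoints in that region. Some restriction is to be expected, because Franz et al.\ \cite{franz} find a first-order transition in zero-field three-spin ferromagnets on random hypergraphs. General convergence criteria such as \cite{mk} depend on couplings and degrees, and so do not locate a threshold in the field alone.

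For $Z$ itself, Jerrum and Sinclair \cite{js} give a randomized approximation scheme in the pairwise case. With infinite higher order couplings, $Z$ becomes the weight enumerator of a binary code at $z=e^{-2h}$. Goldberg and Jerrum \cite{gj} prove that this is \#BIS-hard to approximate for general codes, meaning at least as hard as approximately counting independent sets in bipartite graphs. Barvinok and Regts \cite{br} approximate it for complex $|z|\le0.45/(k\sqrt q)$ when the parity-check matrix has row weight at most $k$ and column weight at most $q$. See \cite{barvinok} for recent work on zero-free regions in a strong field.

We show that all-ones BP is globally optimal whenever
\[
\sum_{i\in a}\frac1{1+e^{2h_i}}\le1\qquad\text{for every motif }a.
\]
Our main construction gives a counterexample for \emph{every} pattern of positive fields that violates this inequality (Theorem~\ref{thm:bp}). For triangles in a uniform field the threshold is $\frac12\log2$. Below it, no fixed choice of $x^*<1$ upgrades the theorem of \cite{cv} to global optimality. We then prove that the uniform threshold is also the computational threshold at hyper-degree three (Theorem~\ref{thm:count}). For codes with $k=q=3$, this extends the tractable positive range from about $z<0.09$ to $z<1/2$, and proves hardness for $1/2<z<1$.

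Several tools are borrowed: the duality of Wegner \cite{wegner} and its message-passing form \cite{forney}, the Bethe Hessian \cite{wf,skz}, Landau's principle that a cubic term makes a transition discontinuous, Weitz's telescoping recursion \cite{weitz}, and Sly's gadget \cite{sly} in the form proved by Cai et al.\ \cite{cai}.

\section{Ferromagnetic Models with Motifs and External Fields}

A motif is a nonempty set of spins, and motifs may be repeated. Let $\partial i$ be the set of motifs containing $i$, and let $q_i=|\partial i|$ be the \emph{hyper-degree} of $i$. Girth and covers of a hypergraph refer to its spin--motif incidence graph. Put
\[
\theta_a=\tanh J_a,\qquad \lambda_i=e^{-2h_i},\qquad \pi_i=\frac{\lambda_i}{1+\lambda_i}=\frac1{1+e^{2h_i}}.
\]

\begin{definition}
The model \eqref{eq:model} is \emph{ferromagnetic} if all $h_i$ and $J_a$ lie in $[0,\infty)$. The \emph{load} of a motif $a$ is $\sum_{i\in a}\pi_i$.
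\end{definition}

The load is the expected number of negative spins in the motif when all couplings are switched off. Models are ferromagnetic unless we say otherwise.

Generalized BP has a message $\nu_{i\to a}$ for each incidence $i\in a$, and iterates the map
\begin{equation}\label{eq:bp}
\phi(\nu)_{i\to a}=\tanh\Big(h_i+\sum_{b\in\partial i\setminus a}\ath\hat\nu_{b\to i}\Big),
\qquad
\hat\nu_{b\to i}=\theta_b\prod_{j\in b\setminus i}\nu_{j\to b}.
\end{equation}
For triangles this is the update in \cite{cv}. On messages in $[0,1]$, the map $\phi$ is continuous and coordinatewise nondecreasing. Hence the iterates $\nu^{(t)}$ from all ones decrease to the largest nonnegative fixed point, which we call $\nu^*$. The iterates from zero increase to the smallest one.

\section{Bethe Free Energy and the Transposed Model}

For distributions $P_a$ on the motifs with consistent one-spin marginals $P_i$, the Bethe free energy is
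\[
G(P)=\sum_a\big(J_a\E_{P_a}x_a+H(P_a)\big)+\sum_i\big(h_i\E_{P_i}x_i-(q_i-1)H(P_i)\big),
\]
where $H$ is entropy. Write $\Phi=\max_P G(P)$. In terms of messages, set
\begin{gather}
A_i=e^{h_i}\prod_{a\in\partial i}(1+\hat\nu_{a\to i})+e^{-h_i}\prod_{a\in\partial i}(1-\hat\nu_{a\to i}),
\qquad B_a=1+\theta_a\prod_{i\in a}\nu_{i\to a},\notag\\
G^*(\nu)=\sum_i\log A_i+\sum_a\log(B_a\cosh J_a)-\sum_a\sum_{i\in a}\log(1+\nu_{i\to a}\hat\nu_{a\to i}).\label{eq:dual}
\end{gather}
We use two standard facts about models with strictly positive factors (\cite{yfw}, \cite[Chapter 14]{mm}). First, each fixed point $\nu$ of \eqref{eq:bp} with entries in $(-1,1)$ defines consistent beliefs $P$, with $G(P)=G^*(\nu)$ and with means
\begin{equation}\label{eq:mean}
m_i=\frac{\nu_{i\to a}+\hat\nu_{a\to i}}{B_a}\qquad(a\in\partial i).
\end{equation}
Second, every maximizer of $G$ arises in this way.

Let $\bar G(m)$ be the maximum of $G$ subject to $\E_{P_i}x_i=m_i$ for all $i$, and let $H(m_i)$ be the entropy of a spin with mean $m_i$. By convex duality on each motif,
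\begin{gather}
\bar G(m)=\sum_a g_a(m)+\sum_i\big(h_im_i-(q_i-1)H(m_i)\big),\label{eq:Gbar}\\
g_a(m)=\log\cosh J_a+\inf_{u\in\mathbb{R}^a}\Big[\log\Big(1+\theta_a\prod_{i\in a}\tanh u_i\Big)+\sum_{i\in a}\big(\log(2\cosh u_i)-u_im_i\big)\Big].\label{eq:g}
\end{gather}
The first lemma lets us ignore negative messages.

\begin{lemma}\label{lem:nonneg}
Some nonnegative fixed point $\nu$ satisfies $G^*(\nu)=\Phi$.
\end{lemma}

\begin{proof}
We claim that $g_a(m)\le g_a(|m|)$, with absolute values taken coordinatewise. Changing signs of the $u_i$ turns $g_a(m)$ into the expression \eqref{eq:g} at $|m|$, with either $\theta_a$ or $-\theta_a$. In the second case, the bracket with $-\theta_a$ at $|u|$ is at most the bracket with $\theta_a$ at $u$. This proves the claim. By \eqref{eq:Gbar}, some maximizer of $G$ therefore has $m\ge0$. Let $\nu$ be its fixed point.

Suppose that some spin sends a negative message, and choose such a spin $i$ with $m_i$ smallest. As $h_i\ge0$, some motif $b$ has $\hat\nu_{b\to i}<0$. So $y=\nu_{j\to b}<0$ for some $j\in b\setminus i$. Put $x=\nu_{i\to b}$ and $c=\theta_b\prod_{l\in b\setminus\{i,j\}}\nu_{l\to b}$. By \eqref{eq:mean},
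\[
m_i=(x+cy)/B_b,\qquad m_j=(y+cx)/B_b.
\]
From $cy<0$ and $m_i\ge0$ we get $x>0$. Hence $m_i-m_j=(x-y)(1-c)/B_b>0$, contradicting the choice of $i$.
\end{proof}

Next we exchange the roles of spins and motifs.

\begin{definition}
Suppose all $h_i$, $J_a$ and $q_i$ are positive. The \emph{transposed model} has a spin $\tau_a$ with field $K_a$ for each motif $a$, and a motif $\partial i$ with coupling $\beta_i$ for each spin $i$, where
\[
\tanh K_a=e^{-2J_a},\qquad \tanh\beta_i=e^{-2h_i}.
\]
Its quantities are marked with $\top$.
\end{definition}

The map $x^\dagger=(1-x)/(1+x)$ is a decreasing involution of $[0,1]$ with $(\tanh u)^\dagger=e^{-2u}$. In particular, transposing twice returns the original model.

\begin{lemma}\label{lem:transpose}
The rule $\mu_{a\to i}=\hat\nu_{a\to i}^\dagger$ is an order-reversing bijection between the nonnegative fixed points of a model and those of its transpose. Its inverse is $\nu_{i\to a}=\hat\mu_{i\to a}^\dagger$. Moreover,
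\[
\log Z-\log Z^\top=G^*(\nu)-G^{*\top}(\mu)=\Phi-\Phi^\top=D,
\]
where $D=\sum_i(h_i-\log\cosh\beta_i)+\sum_a(J_a-\log(2\cosh K_a))$.
\end{lemma}

\begin{proof}
Index the terms of $Z$ by the set $S$ of negative spins. In $Z^\top$, expand $\prod_i(1+\lambda_i\tau_{\partial i})$ and sum over $\tau$. This gives
\begin{equation}\label{eq:expand}
\frac{Z}{e^{\sum h_i+\sum J_a}}
=\sum_S\prod_{i\in S}\lambda_i\prod_{a:\,|a\cap S|\text{ odd}}e^{-2J_a}
=\frac{Z^\top}{\prod_a(2\cosh K_a)\prod_i\cosh\beta_i},
\end{equation}
so $\log Z-\log Z^\top=D$.

If $\nu$ is a fixed point, then
\[
\hat\mu_{i\to a}=\lambda_i\prod_{b\in\partial i\setminus a}\hat\nu_{b\to i}^\dagger=\nu_{i\to a}^\dagger,
\qquad
\big(\phi^\top(\mu)_{a\to i}\big)^\dagger=e^{-2K_a}\prod_{j\in a\setminus i}\hat\mu_{j\to a}^\dagger=\hat\nu_{a\to i}.
\]
So $\mu$ is a fixed point. The same rule applied to the transpose recovers $\nu$, and both maps reverse order.

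Substitution gives $A_i=e^{h_i}B_i^\top\prod_{a\in\partial i}(1+\hat\nu_{a\to i})$ and $A_a^\top=e^{K_a}B_a\prod_{i\in a}(1+\hat\mu_{i\to a})$. On each incidence it gives $(1+\mu\hat\mu)(1+\hat\nu)=(1+\nu\hat\nu)(1+\hat\mu)$. All messages therefore cancel in the difference of the two expressions \eqref{eq:dual}, leaving
\[
\sum_i(h_i-\log\cosh\beta_i)+\sum_a(\log\cosh J_a-K_a).
\]
This equals $D$, since $e^{-K_a}\,2\cosh K_a=1+\theta_a=e^{J_a}/\cosh J_a$. Lemma~\ref{lem:nonneg} now gives $\Phi-\Phi^\top=D$.
\end{proof}

\section{Optimization Landscape on Both Sides of the Threshold}

When the loads are small, BP contracts the logarithms of the messages, whatever the couplings and hyper-degrees are.

\begin{lemma}\label{lem:contract}
Suppose all fields are positive and all loads are less than one. Put
\[
\kappa=\max_{a,\ i\in a}\frac{\sum_{j\in a\setminus i}\pi_j}{1-\pi_i}<1,
\qquad
d(\nu,\nu')=\max_{a,\ i\in a}\frac{|\log\nu_{i\to a}-\log\nu'_{i\to a}|}{\pi_i}.
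\]
Then $d(\phi(\nu),\phi(\nu'))\le\kappa\,d(\nu,\nu')$ for messages in $(0,1]$, and $\nu^*$ is the only nonnegative fixed point.
\end{lemma}

\begin{proof}
Fix $i\in a$, and let $b$ range over the motifs of $\partial i\setminus a$ with $J_b>0$. Set $\psi_b=-\frac12\log\hat\nu_{b\to i}>0$, $s_b=\tanh\psi_b$ and $s=\prod_b s_b$. The update becomes
\[
-\tfrac12\log\phi(\nu)_{i\to a}=\ath(\lambda_i s).
\]
The partial derivatives of the right side in the $\psi_b$ are nonnegative, and their sum is
\[
\frac{\lambda_is}{1-\lambda_i^2s^2}\sum_b\Big(\frac1{s_b}-s_b\Big)
\le\frac{\lambda_is}{1-\lambda_i^2s^2}\Big(\frac1s-s\Big)\le\lambda_i.
\]
The first inequality is the superadditivity of $\sinh$ on $[0,\infty)$. Each $\log\hat\nu_{b\to i}$ changes by at most $\kappa(1-\pi_i)d(\nu,\nu')$ when $\nu$ is replaced by $\nu'$. Since $\lambda_i(1-\pi_i)=\pi_i$, the mean value theorem gives the contraction. Every nonnegative fixed point has $\nu_{i\to a}\ge\tanh h_i>0$, so it is unique.
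\end{proof}

We now build the counterexamples. Fix $h_1,\dots,h_k>0$ with $\sum_r\pi_r=1+\delta$ and $\delta>0$, and let $\tanh\beta_r=\lambda_r$. We work in the transposed model, where $\nu^*$ corresponds to the smallest fixed point. The aim is to make the zero fixed point stable by so small a margin that a cubic term lifts the Bethe free energy above its value there.

Let $\Gamma$ be a graph whose edges are properly colored with $1,\dots,k$. An edge $e$ of color $r$ has $\lambda_e=\lambda_r$ and $\pi_e=\pi_r$. A \emph{slot} is a pair $(a,r)$ such that vertex $a$ has no edge of color $r$. Define a model $T(\Gamma,K)$ on three copies of the vertex set, with field $K\ge0$ everywhere and the following motifs:
\begin{itemize}
\item for each edge of color $r$, a pair with coupling $\beta_r$ in each of the three copies;
\item for each slot $(a,r)$, a triangle with coupling $\beta_r$ on the three copies of $a$.
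\end{itemize}
Every spin lies in exactly one motif of each color. Stability at zero is governed by the quadratic form
\begin{equation}\label{eq:Q}
Q_\Gamma(v)=\sum_av_a^2+\sum_{e=ab}\frac{\lambda_e^2(v_a^2+v_b^2)-2\lambda_ev_av_b}{1-\lambda_e^2}.
\end{equation}
We use the same symbol for its symmetric matrix, which is the Bethe Hessian of the pairwise model on $\Gamma$.

\begin{lemma}\label{lem:stable}
If $Q_\Gamma$ is positive definite, the smallest nonnegative fixed point of $T(\Gamma,K)$ tends to zero as $K\downarrow0$.
\end{lemma}

\begin{proof}
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Thus $v=Q_\Gamma^{-1}\mathbf 1\ge0$. For an edge $e=ab$ put $w_{a\to b}=(v_a-\lambda_ev_b)/(1-\lambda_e^2)$. Then $w_{a\to b}+\lambda_ew_{b\to a}=v_a$, and $Q_\Gamma v=\mathbf 1$ gives
\begin{equation}\label{eq:linear}
v_a=1+\sum_{c\sim a}\lambda_{ca}w_{c\to a},
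\qquad
w_{a\to b}=1+\sum_{c\sim a,\ c\ne b}\lambda_{ca}w_{c\to a}.
\end{equation}
All $w_{a\to b}$ are positive. Otherwise choose $w_{a\to b}\le0$ with $v_a$ smallest. By \eqref{eq:linear} some $w_{c\to a}$ is negative, so $v_c<\lambda_{ca}v_a\le v_a$, a contradiction.

Use $w$ as a message vector in each copy, and give the message from $a$ to any triangle the value $v_a$. At the messages $2Kw$, each triangle contributes $O(K^2)$ to the update. So \eqref{eq:linear} yields, for fixed $\Gamma$ and small $K$,
\[
\phi(2Kw)=K\mathbf 1+2K(w-\mathbf 1)+O(K^2)\le2Kw.
\]
By monotonicity, the iterates from zero stay below $2Kw$.
\end{proof}

In the next two lemmas, all constants depend only on $h_1,\dots,h_k$, and not on $\Gamma$.

\begin{lemma}\label{lem:landau}
In $T(\Gamma,0)$, give all three copies of $a$ the mean $m_a$. If $\|m\|_\infty$ is below a positive constant, then
\[
\bar G(m)=G^*(0)-\frac32Q_\Gamma(m)+\sum_{\text{slots }(a,r)}\lambda_rm_a^3+O\Big(\sum_am_a^4\Big).
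\]
\end{lemma}

\begin{proof}
Consider a motif with coupling $\beta$, and let $\lambda=\tanh\beta<1$. Apart from a constant, the bracket in \eqref{eq:g} is
\[
\tfrac12\|u\|^2+\lambda\prod_iu_i-u\cdot m+O(\|u\|^4).
\]
It is analytic and strictly convex in $u$, with a positive definite Hessian $\Sigma$ at zero. Its minimizer is $\Sigma^{-1}m+O(\|m\|^2)$, so evaluating at $\Sigma^{-1}m$ costs $O(\|m\|^4)$. For a pair and a triangle respectively, this gives
\begin{align*}
g(m)&=\log(4\cosh\beta)-\tfrac12\|m\|^2-\frac{\lambda^2(m_1^2+m_2^2)-2\lambda m_1m_2}{2(1-\lambda^2)}+O(\|m\|^4),\\
g(m)&=\log(8\cosh\beta)-\tfrac12\|m\|^2+\lambda m_1m_2m_3+O(\|m\|^4).
\end{align*}
Insert these and $H(m_a)=\log2-m_a^2/2+O(m_a^4)$ into \eqref{eq:Gbar}, using that every hyper-degree is $k$. The constant terms add up to $G^*(0)$, and the remaining terms are as stated.
\end{proof}

The fields are prescribed, so only the graph is available for tuning the margin of stability. We take a minimal unstable graph and delete an edge on which its lowest eigenvector is small.

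\begin{lemma}\label{lem:graph}
There is a graph $\Gamma$ such that $Q_\Gamma$ is positive definite and $\Phi>G^*(0)$ in $T(\Gamma,0)$.
\end{lemma}

\begin{proof}
\emph{An unstable graph with many slots.}
Choose an integer $p\ge\max(k,1/\delta)$. On $\mathbb{Z}_p\times\{0,1\}$, join $(x,0)$ to $(x+r,1)$ with color $r$, for $r=1,\dots,k$. This graph is connected and has no slots. Delete one edge $e_0$. In general \eqref{eq:Q} gives $Q(\mathbf 1)=\sum_a(1-\sum_{e\ni a}\pi_e)$, so now
\[
Q(\mathbf 1)=-2p\delta+2\pi_{e_0}<0.
\]
Also, every vertex is within distance $2p$ of a vertex with a slot.

Every finite graph has finite covers of arbitrarily large girth. Let $\Gamma_0$ be a cover of girth at least $N_0$, where $N_0$ will be chosen last. Both properties pass to $\Gamma_0$. The distance property passes to every spanning subgraph as well: follow the old path until it ends or an edge is missing.

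\emph{A minimal unstable subgraph.}
Among spanning subgraphs of $\Gamma_0$ whose form is not positive definite, let $\Gamma_1$ be edge-minimal, and let it have $N$ edges. On a rooted forest, \eqref{eq:Q} equals
\[
\sum_{a\text{ a root}}v_a^2+\sum_{b\text{ a child of }a}\frac{(v_b-\lambda_{ab}v_a)^2}{1-\lambda_{ab}^2},
\]
which is positive definite. So $\Gamma_1$ contains a cycle, and $N\ge N_0$.

Let $\xi\le0$ be the least eigenvalue of $Q_{\Gamma_1}$. Since $Q_{\Gamma_1}(|v|)\le Q_{\Gamma_1}(v)$, there is an eigenvector $v\ge0$ for $\xi$, which we scale to $\|v\|_\infty=1$. It vanishes at isolated vertices, so it has at most $2N$ nonzero entries. Put $S_j=\sum_av_a^j$. Using $S_3\ge1$ and H\"older's inequality,
\begin{equation}\label{eq:norms}
S_4\le S_3,\qquad S_2\le(2N)^{1/3}S_3^{2/3}\le(2N)^{1/3}S_3.
\end{equation}

\emph{The cubic term is large.}
The eigenvalue equation reads
\[
\big((Q_{\Gamma_1})_{aa}-\xi\big)v_a=\sum_{b\sim a}\frac{\lambda_{ab}}{1-\lambda_{ab}^2}\,v_b.
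\]
The absolute row sums of $Q_{\Gamma_1}$ are bounded by a constant, and hence so is $|\xi|$. Therefore the values of $v$ at adjacent vertices differ by at most a constant factor. Assign to each vertex a slot within distance $2p$ in $\Gamma_1$. Each slot is assigned to a bounded number of vertices. It follows that, for a constant $c>0$,
\begin{equation}\label{eq:cubic}
\sum_{\text{slots }(a,r)\text{ of }\Gamma_1}\lambda_rv_a^3\ge cS_3.
\end{equation}

\emph{The quadratic term is small.}
Since $\sum_{e=ab}v_av_b\le kS_2/2$, some edge $e=ab$ of $\Gamma_1$ has $v_av_b\le kS_2/(2N)$. Let $\Gamma=\Gamma_1-e$. By minimality, $Q_\Gamma$ is positive definite. On the other hand, $Q_{\Gamma_1}(v)\le0$, so \eqref{eq:norms} gives
\[
Q_\Gamma(v)\le Q_{\Gamma_1}(v)+\frac{2\lambda_ev_av_b}{1-\lambda_e^2}\le O(N^{-2/3})\,S_3.
\]
Every slot of $\Gamma_1$ is a slot of $\Gamma$. Apply Lemma~\ref{lem:landau} at $m=tv$, with \eqref{eq:norms} and \eqref{eq:cubic}. For a constant $C$ and all $t>0$ below a constant,
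\[
\Phi-G^*(0)\ge S_3t^2\big(ct-Ct^2-CN_0^{-2/3}\big).
\]
Fix such a $t$ with $t\le c/(2C)$. The right side is positive once $N_0$ is large.
\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:bp}
\begin{enumerate}
\item[(i)] If every motif of a ferromagnetic model has load at most one, then all-ones BP converges to a global optimum: $G^*(\nu^*)=\Phi$.
\item[(ii)] Let $h_1,\dots,h_k>0$ satisfy $\sum_r(1+e^{2h_r})^{-1}>1$. There are $\gamma>0$ and a family of $k$-uniform hypergraphs of unbounded girth, with hyper-degrees in $\{2,3\}$ and with fields $h_1,\dots,h_k$ on the spins of every motif, that have the following property. For each $x^*<1$ there is $J_0$ such that, if all couplings equal some $J\ge J_0$, then every member of the family satisfies
\[
\min_{a,\ i\in a}\nu^*_{i\to a}\ge x^*
\qquad\text{and}\qquad
G^*(\nu^*)\le\Phi-\gamma n,
\]
where $n$ is its number of spins.
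\end{enumerate}
\end{theorem}

\begin{proof}
(i) Add $\epsilon>0$ to every field. All fields become positive and all loads drop below one. By Lemmas~\ref{lem:nonneg} and~\ref{lem:contract}, the all-ones limit $\nu^*_\epsilon$ of the perturbed model is optimal. As $\epsilon\downarrow0$, monotonicity shows that $\nu^*_\epsilon$ decreases and stays above $\nu^*$. Its limit is a fixed point of the original model, so it equals $\nu^*$. The claim follows by continuity of $G^*$ and $\Phi$.

(ii) Take $\Gamma$ from Lemma~\ref{lem:graph}, and let $\mu_K$ be the smallest nonnegative fixed point of $T(\Gamma,K)$. By Lemma~\ref{lem:stable}, $\mu_K\to0$ as $K\downarrow0$. By continuity, there is $\gamma_0>0$ such that $\Phi-G^*(\mu_K)\ge\gamma_0$ in $T(\Gamma,K)$ for all small $K>0$.

Now transpose. Every motif has $k$ spins, with fields $h_1,\dots,h_k$, and every hyper-degree is two or three. The common coupling $J$ satisfies $e^{-2J}=\tanh K$, so small $K$ means large $J$. By Lemma~\ref{lem:transpose}, $\mu_K$ corresponds to $\nu^*$. Hence $\Phi-G^*(\nu^*)\ge\gamma_0$, and $\nu^*=\hat\mu_K^\dagger\to\mathbf 1$ as $J\to\infty$.

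Let this hypergraph have $n_0$ spins, and take the family of its finite covers. On an $M$-fold cover, the all-ones iterates are lifts of the original ones, so $G^*(\nu^*)$ is multiplied by $M$. Lifting optimal beliefs shows that the new optimum is at least $M\Phi$. Thus $\gamma=\gamma_0/n_0$ works.
\end{proof}

\begin{corollary}
Let $k\ge3$ and $h>0$. All-ones BP maximizes the Bethe free energy of every ferromagnetic $k$-spin model with uniform field $h$ if and only if $h\ge\frac12\log(k-1)$. If the inequality is strict, then
\[
0\le\nu^{(t)}_{i\to a}-\nu^*_{i\to a}\le\big((k-1)e^{-2h}\big)^t\log\coth h.
\]
\end{corollary}

\begin{proof}
Every load equals $k/(1+e^{2h})$, so the first claim is Theorem~\ref{thm:bp}. For the rate, use Lemma~\ref{lem:contract} with $\kappa=(k-1)e^{-2h}$, together with $\nu^*\ge\tanh h$ and $x-y\le\log(x/y)$ for $0<y\le x\le1$.
\end{proof}

\section{Complexity of the Partition Function}

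We finally show that the same threshold separates easy from hard instances of computing $Z$. An FPTAS is a deterministic algorithm that approximates $Z$ within a factor $e^{\pm\epsilon}$ in time polynomial in the input size and $1/\epsilon$. Models are given by the rational numbers $e^{-2h_i}$ and $e^{-2J_a}$. Hardness refers to randomized approximation-preserving reductions. As in \cite{cai,gj}, a real constant is \emph{efficiently approximable} if it has a fully polynomial randomized approximation scheme.

The algorithm works in the transposed model. It rests on the fact that an even and an odd configuration of two spins always differ in exactly one place.

\begin{lemma}\label{lem:fptas}
Fix $k\ge3$ and $\lambda<1/(k-1)$. There is an FPTAS for sums
\[
\sum_\tau e^{\sum_aK_a\tau_a}\prod_j(1+\ell_j\tau_{W_j}),
\]
where $|W_j|\le3$, $|\ell_j|\le\lambda$, each spin lies in at most $k$ sets $W_j$, and the $\ell_j$ and $e^{2K_a}$ are rational.
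\end{lemma}

\begin{proof}
This class of instances is closed under fixing spins and deleting factors. For an instance $I$, let $L(I,a)=\frac12\log\big(\mathbb{P}_I(\tau_a=1)/\mathbb{P}_I(\tau_a=-1)\big)$. Number the factors containing $a$ as $1,\dots,d$. Form $I_j$ by setting $\tau_a=1$ in factors $1,\dots,j-1$ and $\tau_a=-1$ in factors $j+1,\dots,d$, and then deleting spin $a$ and factor $j$. Switching $\tau_a$ in one factor at a time gives
\begin{equation}\label{eq:weitz}
L(I,a)=K_a+\sum_{j=1}^d\ath(\ell_jR_j),\qquad R_j=\E_{I_j}\tau_{W_j\setminus a}.
\end{equation}
If $W_j=\{a\}$, then $R_j=1$. If $W_j=\{a,b\}$, then $\ath R_j=L(I_j,b)$. If $W_j=\{a,b,c\}$, let $p$ be the law of $(\tau_b,\tau_c)$ in $I_j$. For configurations $x$ with product $1$ and $y$ with product $-1$, put $L_{xy}=\frac12\log(p(x)/p(y))$. Then
\begin{equation}\label{eq:pair}
\ath R_j=\frac12\log\sum_x\Big(\sum_ye^{-2L_{xy}}\Big)^{-1}.
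\end{equation}
Here $x$ and $y$ differ at one spin, say $b$. So $L_{xy}=\pm L(I',b)$, where $I'$ is $I_j$ with the other spin fixed to its common value.

The right side of \eqref{eq:pair} is nondecreasing in each $L_{xy}$, and adding a constant to all four inputs adds that constant to the output. It is therefore $1$-Lipschitz in the maximum norm. The map $u\mapsto\ath(\ell_j\tanh u)$ is $\lambda$-Lipschitz. Each recursive call concerns a spin lying in at most $k-1$ factors, because factor $j$ was deleted.

Truncate the recursion at depth $t$, returning $K_a$ at the leaves. The error at a leaf is at most $k\ath\lambda$, and each level below the root multiplies the error bound by $(k-1)\lambda<1$. The error at the root is thus $O(((k-1)\lambda)^t)$, after $O((4k)^t)$ calls. With $n$ spins, depth $O(\log(n/\epsilon))$ gives any marginal within a factor $e^{\pm\epsilon/n}$. Fix the spins to $1$ in turn, and divide the weight of the all-ones configuration by the product of these marginals. The recursion is rational in the numbers $e^{2L}$, so bit lengths grow by a constant factor per level and stay polynomial.
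\end{proof}

For hardness we need two published results. Write $\mathcal W_{\mathcal C}(z)=\sum_{c\in\mathcal C}z^{|c|}$ for the weight enumerator of a binary linear code $\mathcal C$. For every fixed efficiently approximable $z\in(0,1)$, approximating $\mathcal W_{\mathcal C}(z)$ is \#BIS-hard \cite[Corollary 7]{gj}. The second result is the following case of \cite[Definitions 6 and 7, Lemma 9]{cai}.

\begin{lemma}[Cai et al.]\label{lem:gadget}
Let $k\ge3$, and let $\lambda=\tanh\beta\in(1/(k-1),1)$ be rational. There are an efficiently approximable $\rho\in(0,1)$ and a randomized algorithm as follows. Given $t$ and $\eta>0$, it outputs, in time polynomial in $t$ and $1/\eta$, a graph of maximum degree at most $k$ with $t$ terminals of degree at most $k-1$. With probability at least $3/4$, the zero-field Ising model with coupling $\beta$ on this graph gives every terminal configuration $\tau$ a probability within a factor $e^{\pm\eta}$ of
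\[
\frac12\sum_{y=\pm1}\ \prod_{a\text{ a terminal}}\frac{1+\rho y\tau_a}2.
\]
\end{lemma}

To obtain this form, apply their lemma to the zero-field antiferromagnet with edge weight $(1-\lambda)/(1+\lambda)<(k-2)/k$, which lies in the tree non-uniqueness region. Their graph is bipartite. Keep the terminals on one side, and reverse the spins on the other side to make the model ferromagnetic. Their two product laws have parameters $q^-<q^+$ that do not depend on the accuracy. Spin-flip symmetry therefore forces $q^-+q^+=1$, and $\rho=q^+-q^-$.

\begin{theorem}\label{thm:count}
Fix $k\ge3$ and $h>0$ with $\lambda=e^{-2h}$ rational. Consider ferromagnetic models with motifs of size at most $k$, hyper-degrees at most three, and fields at least $h$.
\begin{enumerate}
\item[(i)] If $h>\frac12\log(k-1)$, there is an FPTAS for $Z$.
\item[(ii)] If $h<\frac12\log(k-1)$, approximating $Z$ is \#BIS-hard. This holds even when all fields equal $h$, all couplings are equal, and every motif has at least three spins.
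\end{enumerate}
The same dichotomy holds for $\mathcal W_{\mathcal C}(\lambda)$ on codes given by parity-check matrices of row weight at most $k$ and column weight at most three.
\end{theorem}

\begin{proof}
(i) Discard motifs with zero coupling and factor out isolated spins. Up to an explicit factor, $Z^\top$ is a sum of the kind in Lemma~\ref{lem:fptas}, with $W_i=\partial i$ and $\ell_i=\lambda_i\le\lambda$. Then \eqref{eq:expand} gives $Z$.

(ii) Take $\rho$ from Lemma~\ref{lem:gadget}, and let $z=(1-\lambda\rho)/(1+\lambda\rho)$. We reduce from approximating $\mathcal W_{\mathcal C}(z)$ for an arbitrary binary linear code $\mathcal C$ of length $n$. Write its bits as signs, and split long parity checks by introducing partial products. This yields variables $y_1,\dots,y_N$ and equations $y_B=1$ for $B\in\mathcal B$, with $1\le|B|\le3$. The first $n$ coordinates map the solutions bijectively onto $\mathcal C$.

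Let $\epsilon\in(0,1)$, and let $M$ be an integer chosen below. Draw a gadget with $M|\mathcal B|+1$ terminals and $\eta=\epsilon/N$, and let $Z_0$ be its partition function. Take one copy for each variable. For each $B\in\mathcal B$, add $M$ motifs, each consisting of one unused terminal from every copy indexed by $B$. For each $i\le n$, add a one-spin motif on an unused terminal of copy $i$. All couplings are $\beta$ and all fields are zero. If the gadget is as in Lemma~\ref{lem:gadget}, the resulting partition function is within a factor $e^{\pm\epsilon}$ of
\[
\Big(\frac{Z_0}2\Big)^N(\cosh\beta)^{M|\mathcal B|+n}
\sum_{y\in\{\pm1\}^N}\prod_{B\in\mathcal B}\big(1+\lambda\rho^{|B|}y_B\big)^M\prod_{i\le n}(1+\lambda\rho y_i).
\]
Divide the sum by its term at $y=\mathbf 1$. The solutions contribute exactly $\mathcal W_{\mathcal C}(z)\ge1$. All other $y$ together contribute at most
\[
2^N\Big(\frac{1-\lambda\rho^3}{1+\lambda\rho^3}\Big)^M,
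\]
which is below $\epsilon$ for a suitable $M=O(N+\log(1/\epsilon))$. We can approximate $Z_0$ by \cite{js}, and the other prefactors because $\rho$ is efficiently approximable. So an approximation of this partition function yields one of $\mathcal W_{\mathcal C}(z)$.

It remains to put the model in the required form. Its motifs have size at most three, and its spins lie in at most $k$ motifs. While a spin lies in fewer than three motifs, take a new copy of the complete graph on four vertices, subdivide one edge, and join the spin to the subdividing vertex. Give the new edges coupling $\beta$. The new spins have degree three, and by spin-flip symmetry each attachment multiplies the partition function by a known constant.

Suppose there are now $n'$ spins. Add a common field $K=\Theta(\epsilon/n')$ with $\tanh K$ rational. This changes the log partition function by at most $Kn'=O(\epsilon)$. Finally, transpose. The result has uniform field $h$, equal couplings, motif sizes between three and $k$, and hyper-degrees at most three. By Lemma~\ref{lem:transpose}, approximating its partition function gives $\mathcal W_{\mathcal C}(z)$ within $e^{\pm O(\epsilon)}$. With the randomized estimates amplified, one run succeeds with probability at least $2/3$, and taking a median completes the reduction.

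For the statement about codes, set $e^{-2J_a}=0$, that is $K_a=0$, in the second equality of \eqref{eq:expand}. The middle sum becomes the weight enumerator of the code whose checks are the motifs. Both arguments then apply with $K=0$.
\end{proof}

Hyper-degree three is the smallest possible in both lower bounds. At hyper-degree at most two, the transposed model is a pairwise ferromagnet in a positive field. Lemmas~\ref{lem:nonneg}--\ref{lem:contract} then make all-ones BP optimal, and \cite{js} approximates $Z$.

Theorem~\ref{thm:count} leaves three cases undecided. It does not treat $h=\frac12\log(k-1)$. Its algorithm, unlike Theorem~\ref{thm:bp}(i), needs hyper-degree at most three. Its reduction uses couplings of order $\log(n'/\epsilon)$, so it does not give hardness at a fixed finite coupling.

\end{document}
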